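# On the dimension of fixed point sets along which Newton's method is stable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a real analytic map on an open subset of $\mathbb R^l$ whose fixed points form a set of dimension $k$, $0<k<l$. Suppose that Newton's method for $H(x)-x=0$ is stable, in the sense that $H'-I$ is invertible at all non-fixed points and the Newton step tends to zero on approach to every fixed point. We prove that $l-k\in\{1,2,4,8\}$ or $\binom lk$ is odd. No error bound or rate of convergence is assumed. Conversely, if this condition holds and $l-k\le 8$, we construct a polynomial map for which the method is stable and locally convergent. For example, for $l\le10$ a curve of fixed points is possible exactly when $l=2,3,5,7,9$. At a quasi-regular fixed point, the exact condition becomes $l-k\le\rho(k)$, where $\rho$ is the Radon-Hurwitz function.

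**MSC:** 65H10; 47H10; 49M15; 14P15; 57R42

**Keywords:** fixed point; Gauss-Newton method; quasi-regularity; nonisolated solutions; Stiefel-Whitney classes

## 1 Introduction

This paper deals with the computation of fixed points that are not isolated. Such points occur whenever a problem has a continuous symmetry or redundant parameters.

Burke and Ferris [1] analyzed the Gauss-Newton algorithm (GNA) for convex composite optimization at regular points. Li and Ng [2] extended the analysis to quasi-regular points (see also [3]). Argyros, Cho and Hilout [4] continued this study and observed that the choice $F=H-I$ makes (GNA) a method for finding fixed points of $H$. A regular fixed point is isolated, but a quasi-regular one need not be. This suggests a question: *if regularity fails only at the fixed points, which dimensions can the fixed point set have while the method still works along it?*

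The earlier results known to us are of other kinds. Convergence to nonisolated zeros holds if the Jacobian has constant rank [5], or if it is truncated near a semiregular zero [6]. The unmodified Newton method converges to certain singular zeros from starlike domains [7, 8]. Exact trust-region steps can fail to stay near nonisolated minima [9]. These results impose conditions on a given problem or exhibit particular failures. We know of no published result that excludes stability for every analytic problem of given dimensions.

Write $k$ for the dimension of the fixed point set, $r$ for its codimension, and $l=k+r$. We show that, for analytic maps with $k,r\ge1$, stability (Definition 2.1) forces

$$r\in\{1,2,4,8\}\qquad\text{or}\qquad\binom lk\ \text{is odd}.\tag{1.1}$$

This is the exact condition for the existence of a stable analytic problem if $r\le8$, if $l\le10$, or if $l$ is a power of two. We do not decide whether it is sufficient in all dimensions.

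The proof of (1.1) uses Sullivan's parity theorem [10], a theorem of Milnor [11], and a computation in the manner of Kervaire's generalized curvatura integra [12]. The examples use immersion theory [13, 14]. Our treatment of quasi-regular points ends with an argument taken from Ovsienko and Tabachnikov [15].

Section 2 describes the method and its continuous version. Section 3 collects the topological tools. The necessity of (1.1) is proved in Section 4, and the examples are constructed in Section 5. Quasi-regular fixed points are treated in Section 6.

## 2 The Gauss-Newton method and stability

Let $\Omega\subseteq\mathbb R^l$ be open and let $H:\Omega\to\mathbb R^l$ have a locally Lipschitz derivative. Put $F=H-I$ and $Z=F^{-1}(0)$. Norms are Euclidean. Let $h:\mathbb R^l\to\mathbb R$ be convex with $\operatorname{argmin}h=\{0\}$.

**Algorithm (GNA).** Fix $\xi\ge1$ and $\Delta\in(0,\infty]$. Let $\mathcal D_\Delta(x)$ be the set of minimizers of $h(F(x)+F'(x)d)$ over $\|d\|\le\Delta$. Set $x_{n+1}=x_n+d_n$, where $d_n\in\mathcal D_\Delta(x_n)$ and $\|d_n\|\le\xi\operatorname{dist}(0,\mathcal D_\Delta(x_n))$.

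In this setting, $x$ is *regular* in the sense of [1] exactly when $F'(x)$ is invertible. At such a point the Newton step is

$$\nu(x)=-F'(x)^{-1}F(x).$$

We put $\nu=0$ on $Z$. A point is *quasi-regular* if, for some $\beta$ and all $x$ near it, the equation $F(x)+F'(x)d=0$ has a solution with $\|d\|\le\beta\|F(x)\|$.

**Definition 2.1** The method is *stable* for $H$ if:

(S1) every point of $\Omega\setminus Z$ is regular;

(S2) $\nu(x)\to0$ as $x\to\bar x$, for every $\bar x\in Z$.

It is *locally convergent* if, for each $\bar x\in Z$ and each neighborhood of $\bar x$, all sequences started close enough to $\bar x$ stay in that neighborhood and converge at least R-linearly to a fixed point.

**Remark 2.2** At a regular point, the step of (GNA) is $\nu(x)$ if $\|\nu(x)\|\le\Delta$. Otherwise it has norm $\Delta$, because an interior minimizer would be a global one. Hence, under (S1), condition (S2) only requires that the first iterate be close to $\bar x$ when $x_0$ is. It does not depend on $h$, $\xi$ or $\Delta$.

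A *trajectory* is a solution of $\dot x=\nu(x)$ in $\Omega\setminus Z$.

**Lemma 2.3** *Assume (S1), and suppose that, on a compact set $\mathcal K\subset\Omega$,*

$$\|\nu(x)\|\le\beta\|F(x)\|^\lambda\tag{2.1}$$

*with $\beta,\lambda>0$. Then:*

(1) *$F(x(t))=e^{-t}F(x(0))$ along trajectories.*

(2) *An arc of a trajectory in $\mathcal K\cap\{\|F\|\le\varepsilon\}$ has length at most $\beta\varepsilon^\lambda/\lambda$.*

(3) *Consider the points of $\mathcal K$ with $0<\|F\|\le\varepsilon$ whose distance from $\partial\mathcal K$ exceeds this bound. Their trajectories extend backward to the level $\|F\|=\varepsilon$ and converge forward, uniformly, to points of $Z$. The limit map, extended by the identity on $Z$, is continuous.*

*Proof* Assertion (1) follows from $F'\nu=-F$. Integrating (2.1) gives (2). By (2), the trajectories in (3) cannot leave $\mathcal K$. Applied to their tails, (2) gives uniform convergence, and hence continuity of the limit off $Z$. The limit lies within $\beta\|F(x)\|^\lambda/\lambda$ of the starting point $x$, which gives continuity on $Z$. □

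## 3 Background on topology

Homology and cohomology have coefficients in $\mathbb Z_2$, and $\chi$ denotes the Euler characteristic.

*Definable* means globally subanalytic. We use the following standard facts [16, 17].

- Compact definable sets can be triangulated compatibly with given definable subsets.
- The function $\chi$ extends additively and multiplicatively from compact definable sets to all definable sets.
- A continuous definable map is definably trivial, compatibly with given definable subsets, over each piece of a finite definable partition of its target (Hardt's theorem).
- Sard's theorem holds for definable $C^1$ maps.
- If $f,g$ are continuous and definable on a compact set and $g$ vanishes wherever $f$ does, then $|g|\le\beta|f|^\lambda$ for some $\beta,\lambda>0$ (the Łojasiewicz inequality).

*Generic* means outside a definable subset of smaller dimension.

**Proposition 3.1** (see [10]) *Near each of its points, a real analytic set is a cone over a compact polyhedron of even Euler characteristic.*

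**Lemma 3.2** (1) *Let $\eta:A\to B$ be a continuous definable surjection of compact sets whose fibers are finite and of even cardinality. Then $\chi(A)$ is even. If $A$ is a closed manifold, then also $\eta_*[A]=0$.*

(2) *Let $M$ be compact and let $\Pi:M\to\mathbb R^k$ be continuous and definable. Suppose that the part of $M$ over an open ball is a topological manifold with definable boundary $\partial M$. Then $\chi(\partial M\cap\Pi^{-1}(c))$ is even for generic $c$ in that ball.*

*Proof* (1) If $B_j$ is the set of points with $2j$ preimages, then $\chi(A)=\sum_j2j\chi(B_j)$. The polyhedron $B$ has the same dimension as $A$. Over a generic point of each top-dimensional simplex, $\eta$ is a covering with an even number of sheets. Thus all coefficients of $\eta_*[A]$ vanish.

(2) Put $M_c=\Pi^{-1}(c)$. By Hardt's theorem, the local homology of $M_c$ is that of $M$, shifted by $k$. Its Euler characteristic is therefore odd off $\partial M$ and zero on $\partial M$.

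Triangulate $M_c$ with $M_c\cap\partial M$ as a subcomplex. Modulo 2, the local Euler characteristic along an open simplex is the number of simplices having it as a face. Sum this over all simplices. Every simplex has an odd number of nonempty faces, so the number of simplices not in $\partial M$ has the same parity as the total number. □

Let $r\ge3$, $k\ge1$, $l=k+r$, and let $\mathcal V$ be the space of injective $l\times(k+1)$ matrices. It is $(r-2)$-connected, and $H^{r-1}(\mathcal V)=\mathbb Z_2$. The generator $\sigma$ is nonzero on the sphere obtained by fixing the last $k$ columns and letting the first run through the unit vectors orthogonal to them. For a vector bundle of rank $l$, the Stiefel-Whitney class $w_r$ is the primary obstruction, modulo 2, to a field of $(k+1)$-frames. Equivalently, it is the transgression of $\sigma$ (see [18]).

**Lemma 3.3** (1) *If $r\notin\{1,2,4,8\}$ and $A:S^{r-1}\to GL_l(\mathbb R)$ is continuous, then $(\omega,\Phi)\mapsto A(\omega)\Phi$ pulls $\sigma$ back to $1\times\sigma$.*

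(2) *If $\binom lr$ is even, then $\sigma$ is the pullback of a class on $\mathcal V/\{\pm1\}$.*

*Proof* (1) By the Künneth formula, the pullback is $\sigma_0\times1+1\times\sigma$. The value of $\sigma_0$ on $S^{r-1}$ is $w_r$ of the bundle over $S^r$ with clutching map $A$. By [11], $w_r$ vanishes for every bundle over $S^r$ unless $r\in\{1,2,4,8\}$.

(2) Up to homotopy, $\mathcal V/\{\pm1\}$ is the bundle of $(k+1)$-frames in the sum of $l$ tautological line bundles over $\mathbb{RP}^\infty$ (compare [19]). Thus $\sigma$ transgresses to $\binom lr a^r=0$, where $a$ generates $H^1(\mathbb{RP}^\infty)$. The Serre exact sequence gives the assertion. □

Let $S$ be a closed manifold of dimension $r-1$. A *formal framed immersion* is a continuous map $f:S\to S^{l-1}$ together with a continuous bundle isomorphism $A:TS\oplus\mathbb R^k\to f^*TS^{l-1}$. It is *genuine* on an open set if $f$ is smooth and $A|_{TS}=df$ there. The following is the relative Smale-Hirsch theorem, with the normal frame carried along the homotopy.

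**Proposition 3.4** (see [13, 14]) *Let $k\ge1$. A formal framed immersion that is genuine near a closed set is homotopic, relative to a neighborhood of that set, to one that is genuine everywhere.*

For $n=2^{4a+b}n'$ with $n'$ odd and $0\le b\le3$, put $\rho(n)=8a+2^b$.

**Proposition 3.5** (Hurwitz, Radon, Adams; see [20]) *If $j\le\rho(n)$, there is a linear map $B$ from $\mathbb R^j$ to the $n\times n$ matrices such that $B(p)$ is orthogonal for $\|p\|=1$. The sphere $S^{n-1}$ carries at most $\rho(n)-1$ pointwise independent continuous tangent fields.*

## 4 A necessary condition for the stability of (GNA)

**Theorem 4.1** *Let $H$ be real analytic and let $Z$ have dimension $k$, where $0<k<l$. Put $r=l-k$. If the method is stable for $H$, then (1.1) holds.*

*Proof* Suppose that $r\notin\{1,2,4,8\}$ and that $\binom lk=\binom lr$ is even.

*Step 1: a tube of trajectories.* Choose a point near which $Z$ is an analytic manifold of dimension $k$. A change of the independent variable of $F$ transforms $\nu$ as a vector field and preserves (S1) and (S2). We may therefore assume that

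$$x=(u,z)\in\mathbb R^r\times\mathbb R^k,\qquad Z=\{u=0\},\qquad\mathcal K=\{\|u\|\le1,\ \|z\|\le4\}\subset\Omega.$$

The function $\|\nu\|$ is continuous and definable on $\mathcal K$. The Łojasiewicz inequality gives (2.1).

Take $\varepsilon$ so small that $\beta\varepsilon^\lambda/\lambda<1/4$ and $\|u\|<1/4$ on $\mathcal K\cap\{\|F\|\le\varepsilon\}$. For $x$ in this set with $\|z\|\le3$, let $(0,\pi(x))$ be the limit given by Lemma 2.3. Then $\|\pi(x)-z\|<1/4$. Define the compact sets

$$T=\{x\in\mathcal K:\|z\|\le3,\ \|F(x)\|\le\varepsilon,\ \|\pi(x)\|\le2\},\qquad X=T\cap\{\|F\|=\varepsilon\}.$$

Where $\|\pi\|<2$, the set $T$ is a manifold with boundary $X$.

The set $T\setminus Z$ is the union of the forward trajectories starting on $X$. By (S1), each of these is a connected component of a fiber of $F/\|F\|$ on $\mathcal K\cap\{0<\|F\|\le\varepsilon\}$. By Hardt's theorem these components form a definable family, so $\pi$ is definable.

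Let $[F(x)]$ be the line spanned by $F(x)$, and put

$$\eta(x)=([F(x)],\pi(x))\in\mathbb{RP}^{l-1}\times\mathbb R^k,\qquad Y=\eta(X)=\eta(T\setminus Z).$$

*Step 2: the fibers of $\eta|_X$ have even cardinality.* Fix $(\ell,c)\in Y$. By (S1) and compactness, the analytic set $F^{-1}(\ell)$ meets $\mathcal K\cap\{\|F\|=\varepsilon\}$ in finitely many points. Near $(0,c)$, it therefore consists of $Z$ and of $n$ disjoint trajectories ending at $(0,c)$, where $n$ is the cardinality of $X\cap\eta^{-1}(\ell,c)$. Its link has Euler characteristic $\chi(S^{k-1})+n$. By Proposition 3.1, $n$ is even.

*Step 3: a smoothing of $\pi$ that respects these fibers.* The projection $Y\to\mathbb{RP}^{l-1}$ has finite fibers. Given $(\ell,c)\in Y$, we can thus choose a ball $U'$ centered at $c$, of radius less than $1/4$, and a neighborhood $U$ of $\ell$ with $Y\cap(U\times\partial U')=\emptyset$.

Let $b\ge0$ be a semialgebraic $C^2$ function with compact support in $U$ and $b(\ell)>0$. Near every point of $Y$, the function $\varphi(\ell',c')=b(\ell')\mathbf 1_{U'}(c')$ is a $C^2$ function of $\ell'$ alone. Choose finitely many such functions $\varphi_j$, with centers $c_j$, whose sum is positive on $Y$. Put

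$$\psi=\frac{\sum_jc_j\varphi_j}{\sum_j\varphi_j}.$$

Let $\kappa:[0,\varepsilon]\to[0,1]$ be semialgebraic and $C^2$, equal to $0$ near $0$ and to $1$ near $\varepsilon$. On $T$ define

$$q(x)=\bigl(1-\kappa(\|F(x)\|)\bigr)z+\kappa(\|F(x)\|)\,\psi(\eta(x)).$$

This map is continuous and definable, is $C^2$ where $\|\pi\|<2$, and satisfies $\|q-\pi\|<1/4$. Near a point $x\in X$ we have

$$q=g\circ F,\qquad g(ty)=g(y)\quad(t\ne0),\tag{4.1}$$

where the germ of $g$ along $[F(x)]\setminus\{0\}$ depends only on $\eta(x)$.

*Step 4: a generic fiber of $q$ has odd Euler characteristic.* Define $\Pi(x,t)=(1-t)\pi(x)+tq(x)$ on $M=T\times[0,1]$. Take a generic $c$ with $\|c\|<1$. Then $\Pi^{-1}(c)$ lies in the region $\|\pi\|<2$. Its intersection with $\partial M$ is the union of

$$W_0=\pi^{-1}(c)\times\{0\},\qquad W_1=q^{-1}(c)\times\{1\},\qquad C=\Pi^{-1}(c)\cap(X\times[0,1]).$$

By Lemma 3.2(2), this union has even Euler characteristic.

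On $X\times[0,1]$, the map $\Pi$ factors through $\eta\times\mathrm{id}$. By Step 2 and Lemma 3.2(1), the sets $C$, $C\cap W_0$ and $C\cap W_1$ have even Euler characteristic. Hence $\chi(W_1)\equiv\chi(W_0)\pmod2$. The flow contracts $W_0$ to a point. Consequently $W=q^{-1}(c)$ has odd Euler characteristic. By Sard's theorem, $W$ is a compact $r$-manifold with boundary $\partial W=W\cap X$.

*Step 5: two evaluations of $\sigma$.* Define maps $\partial W\to\mathcal V$ by

$$\Psi=(\nabla\|F\|,\nabla q_1,\dots,\nabla q_k),\qquad\Phi=(F'^{\,T})^{-1}\Psi.$$

The vectors $\nabla q_j$ frame the normal bundle of all of $W$. Modulo their span, $\nabla\|F\|$ is an outward tangent field along $\partial W$. Extend it to a tangent field on $W$ with nondegenerate zeros. On a small sphere about each zero, the resulting frame evaluates to $1$ on $\sigma$. The Poincaré-Hopf theorem gives

$$\langle\sigma,\Psi_*[\partial W]\rangle=\chi(W)=1\quad\text{in }\mathbb Z_2.$$

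The matrix $F'$ is invertible on $\mathcal K\setminus Z$, which retracts by deformation to $S^{r-1}$. Lemma 3.3(1) therefore yields

$$\langle\sigma,\Phi_*[\partial W]\rangle=1.\tag{4.2}$$

On the other hand, (4.1) shows that

$$\Phi=\bigl(F/\|F\|,\nabla g_1(F),\dots,\nabla g_k(F)\bigr).$$

The gradient of an even function is odd. Hence $\Phi(x')=\pm\Phi(x)$ whenever $\eta(x')=\eta(x)$, and the induced map $\partial W\to\mathcal V/\{\pm1\}$ factors continuously through $\eta(\partial W)$.

The closed manifold $\partial W$ is a union of fibers of $\eta|_X$, so $\eta_*[\partial W]=0$ by Lemma 3.2(1). By Lemma 3.3(2), the left side of (4.2) is then zero. This contradiction proves the theorem. □

**Remark 4.2** Each hypothesis is needed, as the following examples show for arbitrary $k,r\ge1$.

(1) The $C^\infty$ map $F=e^{-1/\|u\|}(u/\|u\|,z)$ satisfies (S1) and (S2), with $\nu=(-\|u\|u,0)$.

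(2) The polynomial map $F=(u,\|u\|^2z)$ satisfies (S1) but not (S2). Its Newton step leads from $(u,z)$, $u\ne0$, to $(0,2z)$.

(3) The map $F=(u,0)$ violates (S1), although (GNA) is locally convergent for it.

## 5 Polynomial maps for which (GNA) is stable

The main construction pairs trajectories, as Step 2 requires, by different involutions on different parts of a sphere. We prepare it with two lemmas.

Let $r\ge2$ and $Q=[-1,1]^r$. For $i<r$, let $\gamma_i$ change the signs of the coordinates $s_i$ and $s_{i+1}$. Let $\gamma_r$ change the sign of $s_r$ only. For a sign change $\gamma$ and a map $v:Q\to\mathbb R^l$, put

$$(\gamma^*v)(s)=(\det\gamma)\,v(\gamma s).$$

Call $v$ *matched* if, for each $i$, $\gamma_i^*v=v$ wherever $|s_i|$ is sufficiently close to $1$.

**Lemma 5.1** *Let $k\ge1$ and $2\le r<\rho(l+1)$. There are continuous matched maps $v_0,\dots,v_k:Q\to\mathbb R^l$, with $v_0$ smooth, having the following property. For $\|s\|\ge1/2$, we have $\|v_0(s)\|=1$, and the $l\times(l+1)$ matrix $[v_0,v_0',v_1,\dots,v_k](s)$ has kernel spanned by $(0,s,0)$.*

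*Proof* Put $c_j=\sqrt{1-s_j^2}$. In $\mathbb R^{l+1}$, with basis $e_0,\dots,e_l$, define $p_0=e_0$ and

$$p_j=s_jp_{j-1}+c_je_j,\qquad t_j=c_jp_{j-1}-s_je_j\qquad(1\le j\le r).$$

Write $p=p_r$. The matrix $E(s)=[t_1,\dots,t_r,e_{r+1},\dots,e_l]$ maps $\mathbb R^l$ isometrically onto $p^\perp$. If $|s_i|=1$, then $c_i=0$, and the recursion gives

$$p(\gamma_is)=(\det\gamma_i)p(s),\qquad E(\gamma_is)=E(s)(\gamma_i\oplus I_k).$$

Take $B$ from Proposition 3.5 with $j=r+1$ and $n=l+1$. After multiplication by a fixed orthogonal matrix, we have $B(p)e_0=p$. Then $A(s)=B(p(s))^TE(s)$ is an isometry onto $e_0^\perp=\mathbb R^l$, and

$$A(\gamma_is)(\gamma_i\oplus I_k)=(\det\gamma_i)A(s)\qquad\text{if }|s_i|=1.\tag{5.1}$$

For $\omega\in S^{r-1}$, let $s(\omega)$ be obtained by truncating the coordinates of $2\omega/\|\omega\|_\infty$ to $[-1,1]$. Put $f(\omega)=A(s(\omega))(\omega,0)$. Together with the restriction of $A(s(\omega))$ to $(\omega,0)^\perp$, this is a formal framed immersion.

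Sign changes act on formal framed immersions by precomposition and multiplication by the determinant. This action preserves genuineness. Put $C_i=\{\omega:|\omega_i|=\|\omega\|_\infty\}$. By (5.1), our formal immersion has the property

$(\ast)$ for every $i$, it is fixed by $\gamma_i$ near $C_i$.

We make it genuine near each of the sets $C_I=\bigcap_{i\in I}C_i$, $I\ne\emptyset$, in order of decreasing $|I|$, while retaining $(\ast)$. Let $K_0$ be the union of the sets already treated. Proposition 3.4 provides a homotopy to a genuine framed immersion that is stationary on an open neighborhood $O$ of $K_0$.

Let $C_I^+$ be the part of $C_I$ where $\omega_i>0$ for all $i\in I$. The compact set $C_I^+\setminus O$ misses $K_0$ and every $C_j$ with $j\notin I$. Choose a neighborhood $D$ of it whose closure misses these sets and on which $\omega_i>0$ for $i\in I$. Take $D$ so small that the current formal immersion is fixed on $D$ by the group $\Gamma_I$ generated by the $\gamma_i$, $i\in I$. This group acts simply transitively on the sign patterns of $(\omega_i)_{i\in I}$, so its translates of $D$ are disjoint.

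Let $\tau$ be a cutoff supported in $D$ and equal to $1$ near $C_I^+\setminus O$. On $D$, run the homotopy up to time $\tau(\omega)$, and copy the result to the translates of $D$ by $\Gamma_I$. The outcome is genuine near $K_0\cup C_I$. It satisfies $(\ast)$ for $i\in I$ by construction, and it is unchanged near $C_j$ for $j\notin I$.

We end with a genuine framed immersion satisfying $(\ast)$. Let $v_0(s)$ be its value at $s/\|s\|$, and let $v_1(s),\dots,v_k(s)$ be the frame vectors there. Finally, multiply these maps by a smooth radial cutoff that vanishes near $0$ and equals $1$ for $\|s\|\ge1/4$. □

On the interior of $Q$, put $c_0=P_0=P_{-1}=1$ and

$$P_j=\prod_{i=1}^jc_i^{-2},\qquad a_j=P_jc_jc_{j-1},\qquad y_j=a_js_j,\qquad m=\min_{1\le i\le r}c_i^2.$$

Each $y_j$ is $s_j/c_j$ times a positive function of $s_1,\dots,s_{j-1}$. Thus $s\mapsto y$ is a diffeomorphism onto $\mathbb R^r$, and $\|y\|\to\infty$ exactly when $m\to0$. Below, $K$ denotes positive constants.

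**Lemma 5.2** (1) *If $m\le1/2$, then*

$$\|y'(s)\|\le\frac{K\|y\|}m,\qquad\langle y,y'(s)s\rangle\ge\frac{\|y\|^2}{2rm},\qquad\|y\|\le Km^{-r}.$$

(2) *There is a monomial $P$ in $P_1,\dots,P_r$ with the following property. Every continuous matched map $v$ is a uniform limit of maps $V\in C^1(Q)$ such that $c_rP^nV$ is a polynomial in $y$ for all large $n$. If $v$ is smooth, the convergence can be taken in $C^1(Q)$.*

*Proof* (1) We have $a_j=\prod_{i\le j}c_i^{-n_{ij}}$ with $n_{ij}\in\{1,2\}$, and $a_1\le\dots\le a_r\le P_r\le m^{-r}$. This gives the third estimate. Differentiation gives

$$(y'(s)\zeta)_j=a_j\zeta_j+y_j\sum_{i\le j}n_{ij}\frac{s_i\zeta_i}{c_i^2}.\tag{5.2}$$

Let $i$ be the last index with $c_i^2\le1/2$. Then $P_r\le2^rP_i\le2^ra_i/m\le2^{r+1}|y_i|/m$. With (5.2), this proves the first estimate.

Now choose $i$ with $c_i^2=m$. For $\zeta=s$, the right side of (5.2) is a positive multiple of $y_j$, and the factor is at least $1/m$ when $j\ge i$. For $j<i$ we have $y_j^2\le a_i^2\le2y_i^2$. The second estimate follows.

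(2) The definitions give $P_j=P_{j-1}+y_j^2/P_{j-2}$. Suppose that $P$ is a monomial for which $P$ and all $PP_i^{\pm1}$, $i<j$, are polynomials in $y$. Then $PP_j$ is a polynomial, and $P^2P_j$ has the same property for all $i\le j$. Starting from $P=1$, we obtain such a monomial for all $i\le r$.

Decompose $v=\sum_Jv_J$ into joint eigenfunctions of the commuting involutions $\gamma_i^*$, where $v_J$ has eigenvalue $-1$ exactly for $i\in J$. Since $v$ is matched, $v_J$ vanishes near $\{|s_j|=1\}$ for $j\in J$. Hence

$$v=\sum_Jw_J(s)\prod_{j\in J}c_j^3,$$

where $w_J$ has the same smoothness and the same eigenvalues as $v_J$. Approximate each $w_J$ by a polynomial with these eigenvalues, and let $V$ be the resulting sum. The functions $c_j^3$ belong to $C^1(Q)$, so the assertions on convergence hold.

Substituting $s_j=y_j/a_j$ expresses $c_rV$ as a polynomial in $y$ and $c_1,\dots,c_r$. With $y$ fixed, the formal change $c_i\mapsto-c_i$ replaces $s$ by $\gamma_is$. It multiplies both $V$ and $c_r$ by $\det\gamma_i$. Thus $c_rV$ is a polynomial in $y$ and the quantities $c_i^2=P_{i-1}/P_i$. Multiplication by $P^n$ clears its denominators. □

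**Theorem 5.3** *Let $k,r\ge1$ and $l=k+r$. Suppose that*

$$r\le\rho(k),\qquad\text{or}\qquad r\in\{1,2,4,8\},\qquad\text{or}\qquad r<\rho(l+1).$$

*Then there are a polynomial map $H$ and a neighborhood $\Omega$ of $0$ such that $Z=\Omega\cap(\{0\}\times\mathbb R^k)$ and the method is stable and locally convergent on $\Omega$.*

*Proof* We construct $F$ and put $H=I+F$.

*Case 1: $r\le\rho(k)$.* This includes $r=1$. With $B$ from Proposition 3.5, take

$$F(u,z)=(u,B(u)z).\tag{5.3}$$

Then $F'$ is invertible for $u\ne0$, and $\nu=(-u,0)$.

*Case 2: $r\in\{2,4,8\}$.* The manifold $\mathbb{RP}^{r-1}$ is parallelizable. By Proposition 3.4, it has a framed immersion in $S^{l-1}$. Hence there are even smooth maps $v_0,\dots,v_k:S^{r-1}\to\mathbb R^l$ whose values, together with the range of $dv_0$, span $\mathbb R^l$ at every point.

Approximate them in $C^1$ by even polynomials $V_j$. By multiplying terms by powers of $\|u\|^2$, make all $V_j$ homogeneous of one degree $n\ge2$. Put

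$$F(u,z)=V_0(u)+\sum_{j=1}^kz_jV_j(u).$$

Euler's identity reads $F'(u,z)(u,0)=nF(u,z)$. It follows that $F'$ is invertible for $\|u\|=1$ and $z=0$. By compactness and homogeneity, it is invertible for all $u\ne0$ and small $z$. At these points $F\ne0$ and $\nu=(-u/n,0)$.

*Case 3: $2\le r<\rho(l+1)$.* Put $u=y/\|y\|^2$. Small nonzero vectors $u$ correspond to points $s$ with $m\le1/2$. Inversion is conformal, and $\log\|u\|=-\log\|y\|$. By Lemma 5.2(1), there is $\delta\in(0,1)$ such that, whenever $\|\zeta-s\|\le\delta$, the vector $w=u'(s)\zeta$ satisfies

$$\|w\|\le\frac{K\|u\|}m,\qquad\langle u,w\rangle\le-\frac{\|u\|^2}{4rm}.\tag{5.4}$$

Moreover, $m\le K\|u\|^{1/r}$.

Approximate the maps of Lemma 5.1 by maps $V_j$ from Lemma 5.2(2), and put $V(s,z)=V_0(s)+\sum_jz_jV_j(s)$. Take the approximation close enough, and then restrict $z$ to a small ball. For $\|s\|\ge1/2$ we then have $V\ne0$, and the kernel of $[V,V_s,V_z]$ is a line spanned by a vector $(\alpha,\zeta,\zeta')$ within $\delta$ of $(0,s,0)$.

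Fix $n$ so that $c_rP^nV$ is a polynomial in $(y,z)$, and define

$$F=\mu V,\qquad\mu=\|u\|^{2N}c_rP^n.$$

For large $N$, this is a polynomial in $(u,z)$ whose zero set near the origin is $\{u=0\}$.

Regard $\mu$ as a function of $s$ and put $\Lambda=\alpha-(\log\mu)'\zeta$. The derivative of $\log(c_rP^n)$ is $O(1/m)$. Hence (5.4) gives, for all large $N$,

$$\frac{N}{Km}\le\Lambda\le\frac{KN}m,\tag{5.5}$$

with $K$ independent of $N$.

In the coordinates $(s,z)$, we have $dF=\mu(V\,d\log\mu+dV)$. A vector in the kernel of $dF$ must therefore be a multiple of $(\zeta,\zeta')$. But $dF(\zeta,\zeta')=-\Lambda F\ne0$. Thus (S1) holds, and in the coordinates $(u,z)$ we have $\nu=(w,\zeta')/\Lambda$.

By (5.4) and (5.5), the next iterate $(u_+,z_+)$ satisfies

$$\|u_+\|^2\le\Bigl(1-\frac1{KN}+\frac K{N^2}\Bigr)\|u\|^2,\qquad\|z_+-z\|\le K\|u\|^{1/r}.$$

For large $N$, the factor in parentheses is less than one. This gives (S2). The $u$-components of the iterates decrease geometrically, and the total movement of the $z$-components is $O(\|u_0\|^{1/r})$. This gives local convergence. □

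**Corollary 5.4** *Let $k,r\ge1$ and $l=k+r$. Suppose that $r\le8$, or $l\le10$, or $l$ is a power of two. Then the following are equivalent:*

(1) *the method is stable for some analytic map on an open subset of $\mathbb R^l$ with $\dim Z=k$;*

(2) *it is stable and locally convergent for some polynomial map on an open subset of $\mathbb R^l$ with $\dim Z=k$;*

(3) *condition (1.1) holds.*

*Proof* By Theorem 4.1, only (3)$\Rightarrow$(2) remains. By Theorem 5.3, we may assume that $r\notin\{1,2,4,8\}$. Then $\binom lk$ is odd, which means that $k$ and $r$ have no common binary digit $1$. This excludes the case where $l$ is a power of two, and also $(k,r)=(1,9)$. Hence $r\in\{3,5,6,7\}$.

If $r=3$, then $4\mid k$. In the other cases, either $8\mid k$ or $l\equiv7\pmod8$. Thus $r\le\rho(k)$ or $r<\rho(l+1)$, and Theorem 5.3 applies. □

**Remark 5.5** For analytic maps in even dimension $l\ge4$, the method is never stable along a curve of fixed points. In $\mathbb R^7$, every dimension $k=1,\dots,6$ occurs.

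## 6 Quasi-regular fixed points

The limit in Theorem 4.1 of [4] lies inside the quasi-regular ball of the starting point, so it is itself quasi-regular. Under (S1), this is more restrictive than stability, even without analyticity.

**Theorem 6.1** *Let $F'$ be locally Lipschitz and satisfy (S1). Let $x^\star$ be a quasi-regular fixed point, and put $r=\operatorname{rank}F'(x^\star)$ and $k=l-r$. Then $Z$ is a manifold of dimension $k$ near $x^\star$. If $0<k<l$, then $r\le\rho(k)$. Conversely, every pair $k,r\ge1$ with $r\le\rho(k)$ occurs for a quadratic map.*

*Proof* The converse is given by (5.3).

For the direct assertion, make a linear change of the values of $F$ and a $C^{1,1}$ change of its independent variable, so that

$$x^\star=0,\qquad F(u,z)=(u,f(u,z)),\qquad f'(0)=0.$$

Near $0$, inequality (2.1) holds with $\lambda=1$. Since $f=-f'\nu$, we have $\|f\|\le\beta\|f'\|\|F\|$. Hence $f(0,z)=0$ for small $z$, and $Z=\{u=0\}$ locally (compare [21]). Now let $0<k<l$, and put $b(z)=f_u(0,z)$, so that $b(0)=0$.

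Fix a small $a>0$. For $\|w\|=1$ and $\|y\|<3a$, write the trajectory from $(\varepsilon w,y)$ as $(e^{-t}\varepsilon w,\phi_t(w,y))$. By Lemma 2.3, for small $\varepsilon$ the maps $\phi_t$ converge uniformly to a continuous map $\phi$ with $\|\phi(w,y)-y\|<a$. Passing to the limit in Lemma 2.3(1) gives

$$b(\phi(w,y))\,w=f(\varepsilon w,y)/\varepsilon.\tag{6.1}$$

By (S1), the right side is locally injective in $y$. Hence so is $\phi(w,\cdot)$.

In fact $\phi(w,\cdot)$ is injective. Otherwise it takes one value, with local degree $\pm1$, in two disjoint balls. For large $t$, the map $\phi_t(w,\cdot)$ would take this value in both balls, contrary to the uniqueness of trajectories. Also, by Brouwer's theorem, every $z$ with $\|z\|\le a$ equals $\phi(w,y)$ for some $\|y\|\le2a$.

We claim that

$$b(z)w\ne b(z')w\qquad\text{for all }\|w\|=1\text{ and all distinct }z,z'\text{ near }0.\tag{6.2}$$

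Otherwise there are counterexamples $w_n,z_n,z_n'$ with $z_n,z_n'\to0$. Write $z_n=\phi(w_n,y_n)$ and $z_n'=\phi(w_n,y_n')$, where $y_n\ne y_n'$ have norm at most $2a$. Pass to a subsequence along which $w_n\to w$, $y_n\to y$ and $y_n'\to y'$. Injectivity of $\phi(w,\cdot)$ gives $y=y'$. But (6.1) gives $F(\varepsilon w_n,y_n)=F(\varepsilon w_n,y_n')$. This contradicts the local invertibility of $F$ at $(\varepsilon w,y)$ and proves (6.2).

We finish as in [15]. By (6.2) and invariance of domain, $z\mapsto b(z)e_1$ has a continuous inverse $\zeta$ near $0$. For $p$ on a small sphere about $0$ in $\mathbb R^k$, the matrix $b(\zeta(p))$ has first column $p$. It is injective, by (6.2) with $z'=0$. Its other columns, projected onto $p^\perp$, are $r-1$ independent tangent fields on that sphere. Proposition 3.5 gives $r\le\rho(k)$. □

**Remark 6.2** In the examples of Theorem 5.3 with $r>\rho(k)$, the method is stable and locally convergent, yet no fixed point in $\Omega$ is quasi-regular.

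## 7 Conclusion

We studied (GNA) for fixed point problems whose Jacobian is invertible off a fixed point set of dimension $k\ge1$ and codimension $r\ge1$. Quasi-regularity is possible exactly when $r\le\rho(k)$. For analytic maps, stability alone requires (1.1), and this condition is exact when $r\le8$, when $l\le10$, and when $l$ is a power of two. Its sufficiency remains open for the pairs not covered by Theorem 5.3, the first of which are $l=11$ with $k=1,2$.
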